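\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Completion Time in the Two-User Gaussian Interference Channel with Unsynchronized Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users share a Gaussian interference channel. Data reach them at arbitrary times, and each user has its own completion times, at which all of its data so far must be decoded. We consider large packets, per-symbol power constraints, receivers that know the traffic pattern, and transmitters that may stay active after completing. We give a necessary condition and a sufficient condition for feasibility, each stating that a fluid network of four servers per user is empty at the completion times. The server speeds in the two conditions differ by less than one bit per channel use, whatever the traffic and whatever each transmitter knows about it. They coincide when both cross gains are at least one. In that regime, scheduling over the capacity region supports all feasible traffic only if the interference is very strong or both gains equal one. For the symmetric channel with $\mathrm{INR}=\mathrm{SNR}^\alpha$, the worst-case loss of scheduling on frames known in advance grows like $\log\mathrm{SNR}$ exactly when $1/2<\alpha<2$ and $\alpha\neq1$.
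\end{abstract}

\section{Introduction}
A capacity region describes users who always have data and never have deadlines. To handle bursty traffic, one usually places a scheduler on top of it, which picks a rate pair from the region at each moment. Whether this loses anything is one of the questions left open by the incomplete union of information theory and networking \cite{EH}.

Liu and Erkip gave such questions a precise form through the \emph{completion time} \cite{LEmac,LE,LEj}. Two bit pools arrive together, and a user falls silent once its pool is delivered. For the Gaussian interference channel (GIC) they found the completion time region under strong interference, and bounds based on \cite{ETW} otherwise. Their schemes are schedules with two independently coded phases.

Consider their motivating application, two live video streams, but with cameras that are not synchronized. Frames have varying sizes, and a frame of one user overlaps several frames of the other. Suppose that a short frame of user 2 arrives in the middle of a long frame of user 1, and that the cross links are strong. Before the overlap, receiver 2 learns the long frame faster than receiver 1 does, so it can cancel interference that has yet to be sent. After the overlap, transmitter 2 can send parity that lets receiver 1 clean up what it has stored. During the overlap the users can then operate outside the capacity region. The question is how far such effects go for arbitrary codes, gains and traffic.

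The main contribution of this paper is an answer in terms of a queueing network (Theorem \ref{main}). Each transmitter controls one number per time slot, the rate at which it creates new interference. The two numbers set the speeds of four servers per user, which correspond to the four Han--Kobayashi decoding constraints. A block code must meet the four constraints simultaneously. In general, data need only pass the four servers in the right order, and may wait between them. Every reliable code yields a control under which this network is empty at the completion times. Conversely, every control that empties a slightly slower network yields a code. The slowdown is less than one bit per channel use in the weak regime, less than half a bit in the mixed regime, and zero in the strong regime. A transmitter's control uses exactly the information available to its encoder, so the theorem covers offline, online and decentralized operation.

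Three further results follow for traffic known in advance. We characterize feasibility exactly for the deterministic channels of El Gamal and Costa \cite{EGC}. We find in closed form the strong-interference completion time region of two pools with different arrival times. We also determine when scheduling is optimal in the strong regime, and when its loss stays bounded for the symmetric channel at high SNR. Throughout, packets are large, receivers know the traffic pattern, and a completion time requires a user's whole backlog to be decoded. Unlike in \cite{LE}, a transmitter may stay active after completing.

Earlier work on unsynchronized traffic in the GIC includes achievability results for point-to-point codes with gradual arrivals \cite{Mok1,Mok2}, a second-order analysis with unequal blocklengths \cite{Dong}, and approximate capacity under block asynchronism with full buffers \cite{Dytso}. An interferer that may be absent is studied in \cite{KPV}, and an inner bound for networks with several deadlines is given in \cite{LaE}. Joint coding is known to help across parallel interference channels with \emph{different} gains \cite{CJ,SSEP}, whereas our gains are constant.

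Our proofs borrow the superposition code of \cite{HK,CMG}, the genie and auxiliary variables of \cite{ETW,TT}, and sequential random binning \cite{DCS}. Early decoding by a stronger listener appears in \cite{SF}, and forward and backward cancellation of retransmitted interference appears in \cite{Mich}. The new step is to follow the entropy of the interference through time and to withdraw two genies at two arbitrary instants. The resulting bounds match the error events of a tree code.

Section II formulates the problem. Section III presents the network and the main theorem. Section IV compares the result with scheduling, and Section V concludes. The coding theorems are proved in the appendices.

\emph{Notation}: We write $\gamma(x)=\frac12\log_2(1+x)$ and $[x]^+=\max\{x,0\}$. The users are $i$ and $j$, with $\{i,j\}=\{1,2\}$. The block of $X_i$ in slot $k$ is $X_{ik}$. Slots $1,\dots,k$ form $X_i^k$, and slots $s,\dots,p-1$ form $X_{i,[s,p)}$.

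\section{Problem Formulation}
We describe the traffic in Section II.A, define feasibility in Section II.B, and define scheduling in Section II.C.

\subsection{Channel and Traffic}
The channel is
\begin{align*}
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,
\end{align*}
with $a,b\ge0$ and i.i.d.\ $\mathcal N(0,1)$ noise. Every input symbol satisfies $E[X_i^2]\le P_i$, where $P_i>0$. There is no feedback. Put $g_1=a$, $g_2=b$ and $N_i=g_i^2P_i$.

Time is divided into $L$ slots of lengths $\ell_1,\dots,\ell_L>0$. At scale $m$, slot $k$ ends with channel use $\lfloor m(\ell_1+\dots+\ell_k)\rfloor$, so it contains $n_k=m\ell_k+O(1)$ uses.

\begin{definition}
A \emph{traffic model} is a finite set of scenarios. Each scenario specifies, for each user $i$,
\begin{enumerate}
\item the amount $\tau_{ik}\ge0$ of data arriving at the start of slot $k$;
\item a set $\mathcal T_i\subseteq\{1,\dots,L\}$ of \emph{completion times};
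\item a label $\theta_{ik}$, which is what transmitter $i$ knows about the scenario at the start of slot $k$.
\end{enumerate}
We require that $\theta_{ik}$ determine $\tau_{ik}$ and all earlier labels of user $i$. We write $\tau_i(s,t)=\sum_{k=s}^t\tau_{ik}$.
\end{definition}

A single scenario describes traffic \emph{known in advance}. If $\theta_{ik}$ lists the arrivals of both users up to slot $k$, operation is online. If it lists only those of user $i$, operation is also decentralized.

Traffic known in advance is \emph{framed} if each user has a sequence of frames with disjoint windows of consecutive slots. A frame arrives at the start of its window, and the completion times are the last slots of the windows. The windows of the two users may overlap in any way. To \emph{shorten} framed traffic by $\kappa$ is to replace each frame size $\tau$ by $[\tau-\kappa\lambda]^+$, where $\lambda$ is the length of the frame's window.

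\subsection{The Notion of Feasibility}
\begin{definition}
Fix $\eta\in(0,1)$. In each scenario the messages $W_{ik}$ are independent and uniform on $\lfloor2^{m(1-\eta)\tau_{ik}}\rfloor$ values. A code forms $X_{ik}$ as a function of $(\theta_{ik},W_i^k)$ and meets the power constraints in every scenario. For each $t\in\mathcal T_i$, receiver $i$ estimates $W_i^t$ from $Y_i^t$ and the scenario. The traffic model is \emph{feasible} if, for every $\eta$, there are codes whose error probabilities all tend to zero as $m\to\infty$.
\end{definition}

\subsection{Scheduling over the Capacity Region}
The capacity region $\mathcal C$ is the set of feasible size pairs for one slot of unit length.

\begin{definition}
Traffic known in advance is \emph{schedulable} if there are pairs $(r_{1k},r_{2k})\in\mathcal C$ with
\begin{equation}\label{sched}
\tau_i(s,t)\le\sum_{k=s}^t\ell_kr_{ik}\quad\text{for all } i,\ t\in\mathcal T_i,\ s\le t.
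\end{equation}
\end{definition}

Condition (\ref{sched}) says that a queue served at rates $r_{ik}$ is empty at each completion time. The scheduler may use the true capacity region, even where that region is unknown. Since $\mathcal C$ is convex, subdividing slots does not help it.

\section{Completion Time for Gaussian Interference Channel}
We define the queueing network in Section III.A and relate it to the GIC in Section III.B. Section III.C treats deterministic channels.

\subsection{A Network of Four Servers}
Define
\begin{align*}
\bar P_i=\begin{cases}P_i/(1+N_i),&g_i<1,\\0,&g_i\ge1,\end{cases}
\end{align*}
and put $\bar N_i=g_i^2\bar P_i$, $\delta_i=\gamma(\bar N_i)$ and $\delta=\delta_1+\delta_2$. Then $\delta_i<1/2$, and $\delta_i=0$ if $g_i\ge1$.

\begin{definition}
A \emph{policy} is a collection of numbers $v_{ik}\in[0,\gamma(N_i)]$ in which $v_{ik}$ depends on the scenario only through $\theta_{ik}$. We write $c_{ik}=[v_{ik}-\delta_i]^+$.
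\end{definition}

A policy gives user $i$ four \emph{outer speeds} in slot $k$,
\begin{align*}
\sigma_{ik}^{11}&=\gamma(\bar P_i)+v_{ik},\\
\sigma_{ik}^{01}&=\gamma(P_i),\\
\sigma_{ik}^{10}&=\gamma(\bar P_i+N_j)+v_{ik}-v_{jk},\\
\sigma_{ik}^{00}&=\gamma(P_i+N_j)-v_{jk},
\end{align*}
and four \emph{inner speeds},
\begin{align*}
\rho_{ik}^{11}&=\gamma(\bar P_i+\bar N_j)-\delta_j+c_{ik},\\
\rho_{ik}^{01}&=\gamma(P_i+\bar N_j)-\delta_j,\\
\rho_{ik}^{10}&=\gamma(\bar P_i+N_j)-\delta_j+c_{ik}-c_{jk},\\
\rho_{ik}^{00}&=\gamma(P_i+N_j)-\delta_j-c_{jk}.
\end{align*}
In Han--Kobayashi terms, the first superscript indicates whether the user's own common codeword is known, and the second whether the interferer's is known.

Since $v_{jk}\le c_{jk}+\delta_j\le\gamma(N_j)$, all speeds are non-negative. Since $v_{ik}-\delta_i\le c_{ik}\le v_{ik}$,
\begin{equation}\label{gap}
\rho_{ik}^{xy}\ge\sigma_{ik}^{xy}-\delta .
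\end{equation}

A \emph{cut} of the slots $s,\dots,t$ is a pair $p,q\in\{s,\dots,t+1\}$. It assigns to slot $k$ the state $x_ky_k$, where $x_k=1\{k<p\}$ and $y_k=1\{k<q\}$. The smallest value of a cut is
\begin{equation}\label{G}
G_i^\sigma(s,t)=\min_{p,q}\sum_{k=s}^t\ell_k\,\sigma_{ik}^{x_ky_k}.
\end{equation}
A policy \emph{$\sigma$-clears} the traffic if, in every scenario,
\begin{equation}\label{clear}
\tau_i(s,t)\le G_i^\sigma(s,t)\quad\text{for all } i,\ t\in\mathcal T_i,\ s\le t.
\end{equation}
This is a finite system of linear inequalities in the policy. We define $G_i^\rho$ and \emph{$\rho$-clears} in the same way.

Condition (\ref{clear}) has a queueing meaning. A fluid server with speeds $\sigma_k$ and cumulative input $A(t)$ has cumulative output
\[
D(t)=\min\{A(t),\,D(t-1)+\ell_t\sigma_t\},
\]
with $A(0)=D(0)=0$. Feed the arrivals of user $i$ to server 11, and copy its output to servers 01 and 10. Feed server 00 with the data that have passed both, that is, with the minimum of their cumulative outputs:
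\[
\tau_i\to\boxed{11}\;
\begin{matrix}\nearrow&\boxed{01}&\searrow\\[4pt]\searrow&\boxed{10}&\nearrow\end{matrix}
\;\boxed{00}\to
\]

\begin{proposition}\label{queue}
This network is empty at the end of slot $t$ if and only if $\tau_i(s,t)\le G_i^\sigma(s,t)$ for all $s\le t$.
\end{proposition}
\begin{IEEEproof}
Unrolling the recursion gives the standard formula $D(t)=\min_{0\le u\le t}\{A(u)+\sum_{u<k\le t}\ell_k\sigma_k\}$. Composing it along the route through 01 produces the cuts with $p\le q$. The route through 10 produces those with $q\le p$. The final output is therefore
\[
\min_{1\le s\le t+1}\{\tau_i(1,s-1)+G_i^\sigma(s,t)\},
\]
with $G_i^\sigma(t+1,t)=0$. It equals $\tau_i(1,t)$ exactly under the stated condition.
\end{IEEEproof}

\subsection{Feasibility to Within One Bit}
\begin{theorem}\label{main}
For every two-user GIC and every traffic model:
\begin{enumerate}
\item if the traffic is feasible, some policy $\sigma$-clears it;
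\item if some policy $\rho$-clears the traffic, it is feasible.
\end{enumerate}
Each inner speed is at least the corresponding outer speed minus $\delta$, and $\delta<1$. If $a,b\ge1$, then $\rho=\sigma$, so the traffic is feasible if and only if some policy satisfies (\ref{clear}).
\end{theorem}
\begin{IEEEproof}
Part 1 is proved in Appendix \ref{conv} and part 2 in Appendix \ref{ach}. The rest follows from (\ref{gap}) and the definitions.
\end{IEEEproof}

\begin{corollary}\label{frames}
If framed traffic is $\sigma$-cleared by some policy, then it becomes feasible when shortened by $\delta$.
\end{corollary}
\begin{IEEEproof}
Consider a frame of size $\tau$ whose window $s,\dots,t$ has length $\lambda$. By (\ref{gap}) and non-negativity, $G_i^\rho(s,t)\ge[\tau-\delta\lambda]^+$. Now take any $t\in\mathcal T_i$ and $s\le t$. The frames arriving in $s,\dots,t$ have disjoint windows inside that range. A cut of the range restricts to a cut of each window, and the remaining slots contribute non-negative terms. So the policy $\rho$-clears the shortened traffic.
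\end{IEEEproof}

A linear program thus determines the feasible frame sizes to within one bit per channel use, for any number of frames. For a single pair of synchronized frames, \cite{ETW} gives the smaller gap of half a bit per real channel use.

\subsection{Deterministic Interference Channels}
In the class of \cite{EGC}, the alphabets are finite, $V_i=f_i(X_i)$ and $Y_i=\phi_i(X_i,V_j)$, where each $\phi_i(x,\cdot)$ is injective.

\begin{theorem}\label{det}
On such a channel, traffic known in advance is feasible if and only if one can choose, for each slot $k$, a law $p_Qp_{X_1|Q}p_{X_2|Q}$ and numbers $v_{ik}\in[0,H(V_i|Q)]$ such that (\ref{clear}) holds with
\begin{align*}
\sigma_{ik}^{11}&=H(Y_i|V_i,V_j,Q)+v_{ik},\\
\sigma_{ik}^{01}&=H(Y_i|V_j,Q),\\
\sigma_{ik}^{10}&=H(Y_i|V_i,Q)+v_{ik}-v_{jk},\\
\sigma_{ik}^{00}&=H(Y_i|Q)-v_{jk}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{detproof}.
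\end{IEEEproof}

\section{Comparison with Scheduling}
In this section traffic is known in advance. Section IV.A derives an explicit completion time region for $a,b\ge1$, and Section IV.B determines when scheduling is optimal in that regime. Section IV.C treats the symmetric channel at all interference levels.

Put $C_i=\gamma(P_i)$, $J_i=\gamma(N_i)$ and $E_i=\gamma(P_i+N_j)$, so that $C_i\le E_i\le C_i+J_j$. For $a,b\ge1$ we have $J_i\ge C_i$, and by \cite{HK,Sato},
\begin{equation}\label{pent}
\mathcal C=\{\mathbf r\ge0: r_i\le C_i,\ r_1+r_2\le\min(E_1,E_2)\}.
\end{equation}

\subsection{Completion Time Region in the Strong Interference Regime}
Let user $l$ have a single pool of size $\tau_l$, which arrives at time $t_l$ and is due at time $d_l>t_l$. Put $t^*=\max\{t_1,t_2\}$. We assume that the two windows meet, since otherwise the users can transmit one after the other.

\begin{theorem}\label{ctr}
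Let $a,b\ge1$ and $t^*\le d_i\le d_j$. The pair $(d_1,d_2)$ is feasible if and only if
\begin{align}
\tau_l&\le C_l(d_l-t_l),\quad l=1,2,\label{ca}\\
\tau_1+\tau_2&\le C_i(t^*-t_i)+J_j(t^*-t_j)\notag\\
&\quad+E_i(d_i-t^*)+C_j(d_j-d_i),\label{cb}\\
\tau_1+\tau_2&\le C_j(t^*-t_j)+J_i(t^*-t_i)+E_j(d_j-t^*).\label{cc}
\end{align}
\end{theorem}
\begin{IEEEproof}
Adding slot boundaries does not change feasibility, so we regard a policy as a step function of time. Let $v_l(x,y)$ be its integral over $[x,y]$. Here $\sigma^{10}\ge\sigma^{11}$, so only cuts with $p\le q$ matter. Write $l'$ for the user other than $l$. By Theorem \ref{main}, the pair is feasible exactly when some policy satisfies
\begin{equation}\label{sc}
\tau_l\le v_l(t_l,p)+C_l(q-p)+E_l(d_l-q)-v_{l'}(q,d_l)
\end{equation}
for $l=1,2$ and all slot boundaries $t_l\le p\le q\le d_l$.

For the converse, the cut $(t_l,d_l)$ gives (\ref{ca}). Adding the cut $(t_i,t^*)$ of user $i$ to the cut $(d_i,d_j)$ of user $j$, and using $v_j\le J_j$, gives (\ref{cb}). Adding the cut $(t_j,t^*)$ of user $j$ to the cut $(d_i,d_i)$ of user $i$, and using $0\le v_i\le J_i$, gives (\ref{cc}).

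For achievability, put $z_i=\tau_i$ and $z_j=[\tau_j-C_j(d_j-d_i)]^+$. Let $v_l=J_l$ on $[t_l,t_l+z_l/J_l]$. By (\ref{ca}), this interval ends no later than $d_i$. Let $v_j=J_j$ on $[d_i,d_j]$, and let both controls vanish elsewhere. We check (\ref{sc}).

Suppose $p\ge t_l+z_l/J_l$. The part of the cut before $d_i$ then has value at least $z_l$. After $d_i$, all speeds of user $j$ are at least $C_j$. So (\ref{sc}) holds for both users.

Otherwise $v_l(t_l,p)\ge C_l(p-t_l)$, and the cut has value at least
\[
C_l(q-t_l)+E_l(d_l-q)-v_{l'}(q,d_l).
\]
If the last term is zero, (\ref{ca}) suffices. If not, then $z_{l'}>0$ and $v_{l'}(q,d_l)=z_{l'}-J_{l'}[q-t_{l'}]^+$. Because $C_l\le E_l\le C_l+J_{l'}$, the function
\[
C_l(q-t_l)+J_{l'}[q-t_{l'}]^++E_l(d_l-q)
\]
is minimized over $[t_l,d_l]$ at $q=t^*$. Its value there is at least $\tau_l+z_{l'}$, by (\ref{cb}) for $l=i$ and by (\ref{cc}) for $l=j$.
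\end{IEEEproof}

\begin{remark}
For $t_1=t_2=0$ and $d_1<d_2$, the bound on $\tau_1+\tau_2$ is $\min\{E_1d_1+C_2(d_2-d_1),\,E_2d_2\}$. When a finished transmitter must be silent, the bound is $\min(E_1,E_2)d_1+C_2(d_2-d_1)$ \cite{LE}. The two agree if $E_1\le E_2$. Otherwise the first is strictly larger.
\end{remark}

\subsection{Optimality of Scheduling in the Strong Interference Regime}
Interference is very strong if $a^2\ge1+P_2$ and $b^2\ge1+P_1$. For $a,b\ge1$, this is equivalent to $(C_1,C_2)\in\mathcal C$ by (\ref{pent}).

\begin{theorem}\label{dich}
Let $a,b\ge1$. All feasible traffic known in advance is schedulable if and only if the interference is very strong or $a=b=1$.
\end{theorem}
\begin{IEEEproof}
Suppose neither condition holds. By symmetry assume $a>1$, so that $J_1>C_1$. Choose $\beta\in(0,1)$ with
\begin{equation}\label{beta}
(C_1+C_2-E_2)\beta\le J_1-C_1,\qquad C_2\beta\le E_1-C_1.
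\end{equation}
Give user 1 a frame of size $2C_1$ on $[0,2]$, and user 2 a frame of size $\beta C_2$ on $[1,1+\beta]$. Conditions (\ref{cb}) and (\ref{cc}) reduce to (\ref{beta}), so this traffic is feasible. A schedule would need the rates $(C_1,C_2)\notin\mathcal C$ during the overlap.

Under very strong interference, the cut that stays in state 01 shows that the constant schedule $(C_1,C_2)$ serves all feasible traffic.

Finally let $a=b=1$, so that $J_i=C_i$ and $E_1=E_2=:E$. Take a policy that $\sigma$-clears the traffic, and let $u_{ik}\le v_{ik}$ be the actual output rate of server 11. Both middle servers have speed at least $v_{ik}$, so $u_{ik}$ is also the input rate of server 00. For $t\in\mathcal T_i$, servers 11 and 00 are empty by Proposition \ref{queue}. Hence, for $s\le t$,
\begin{equation}\label{mac}
\tau_i(s,t)\le\sum_{k=s}^t\ell_ku_{ik}\le\sum_{k=s}^t\ell_k(E-u_{jk}).
\end{equation}

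Split the time axis at the points of $\mathcal T_1\cup\mathcal T_2$. On a piece ending at such a point, let $F_i(z)$ be the integral of $u_i$ over the last $z$ units of time. The slope of $F_i$ lies in $[0,C_i]$, and $F_1(z)+F_2(z)\le Ez$ by (\ref{mac}). Define
\begin{align*}
R_1(z)&=\max_{0\le z'\le z}\{F_1(z')+(E-C_2)(z-z')\},\\
R_2(z)&=Ez-R_1(z).
\end{align*}
The slope of $R_1$ lies in $[E-C_2,C_1]$, so the pair of slopes lies in $\mathcal C$. Also $R_1\ge F_1$, and
\[
R_2(z)\ge\min_{0\le z'\le z}\{F_2(z')+C_2(z-z')\}\ge F_2(z).
\]
Use these slopes, averaged over each slot, as rates. Summing over the pieces and using the first inequality in (\ref{mac}) gives (\ref{sched}).
\end{IEEEproof}

\textit{Example:} In the traffic built from (\ref{beta}), each user finishes as early as it would on an interference-free link. A schedule that completes user 1 at time 2 leaves user 2 a rate of at most $E_1-C_1$ until then. It therefore multiplies the delay of user 2 by at least $C_2/(E_1-C_1)$. For $P_1=P_2=P$, this factor is at least $\gamma(P)/\gamma(b^2)$, which is unbounded in $P$ for fixed gains. With $P=1000$ and $a=b=2$, one may take $\beta=0.23$. The short frame then takes time $0.23$ with joint coding and more than $0.98$ under any such schedule.

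\subsection{The Symmetric Channel}
Let $P_1=P_2=P>1$ and $N_1=N_2=N=P^\alpha$, with $\alpha\ge0$. The \emph{scheduling loss} $\kappa(P,\alpha)$ is the infimum of all $\kappa\ge0$ such that all feasible framed traffic becomes schedulable when shortened by $\kappa$. Clearly $\kappa(P,\alpha)\le\gamma(P)$.

\begin{theorem}\label{gdof}
If $\alpha\le1/2$, $\alpha=1$ or $\alpha\ge2$, then $\kappa(P,\alpha)\le2$. For every other fixed $\alpha$, $\kappa(P,\alpha)=\Theta(\log P)$ as $P\to\infty$.
\end{theorem}
\begin{IEEEproof}
Write $C=\gamma(P)$, $E=\gamma(P+N)$ and $\bar P=\bar P_1$. The case $\alpha=1$ follows from Theorem \ref{dich}.

\emph{1) $\alpha\ge2$.} Here $E\ge\gamma(P+P^2)\ge2C-\frac12$, so $(C-\frac14,C-\frac14)\in\mathcal C$. No feasible frame exceeds $C$ times the length of its window. Hence $\kappa\le\frac14$.

\emph{2) $\alpha\le1/2$.} Take a policy that $\sigma$-clears the traffic. From $N^2\le P$ we get $N\le1+\bar P$, so $\sigma^{10}-\sigma^{11}\le\frac12$. Both $\sigma^{10}-\sigma^{01}$ and $\sigma^{10}-\sigma^{00}$ are at most
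\[
\gamma(\bar P+N)+\gamma(N)-\gamma(P)=\tfrac12\log_2\tfrac{(1+N)^2+P}{1+P}\le\tfrac12\log_23.
\]
Put $r_{ik}=\min_{x,y}\rho_{ik}^{xy}$. Theorem \ref{main} for a single slot shows that $(r_{1k},r_{2k})\in\mathcal C$. By (\ref{gap}), $r_{ik}\ge[\sigma_{ik}^{10}-2]^+$. The cut that stays in state 10 now gives $\kappa\le2$.

\emph{3) $1<\alpha<2$.} Both $J_1$ and $E$ equal $\alpha C+O(1)$, so $\beta=(\alpha-1)/2$ satisfies (\ref{beta}) for large $P$. The corresponding frames have total size $(2+\beta)C$. A schedule delivers at most $(2-\beta)C+\beta E$. The shortfall is $\beta(2-\alpha)C-O(1)$, while shortening removes at most $(2+\beta)\kappa$.

\emph{4) $1/2<\alpha<1$.} Use two slots of unit length. User 1 has one frame spanning both, and user 2 has one frame in each. Put $z=\min\{1-\alpha,2\alpha-1\}>0$. Let $(v_1,v_2)$ be $(\gamma(N),zC)$ in slot 1 and $(0,\gamma(N))$ in slot 2. Up to $O(1)$, the speeds are $C$ times the following entries.
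\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
User, slot&11&01&10&00\\\hline
1, 1&$1$&$1$&$2\alpha-z$&$1-z$\\
1, 2&$1-\alpha$&$1$&$0$&$1-\alpha$\\\hline
2, 1&$1-\alpha+z$&$1$&$z$&$1-\alpha$\\
2, 2&$1$&$1$&$2\alpha$&$1$\\\hline
\end{tabular}
\end{center}
A cut of user 1 that is in state 10 in slot 2 must be in state 11 or 10 in slot 1, so its normalized value is at least 1. Every other cut has normalized value at least $(1-z)+(1-\alpha)\ge1$. By Corollary \ref{frames}, there are feasible sizes
\[
(\tau_{1,1},\tau_{2,1},\tau_{2,2})=(1,z,1)\,C-O(1).
\]

On the other hand, Theorem \ref{main} for a single slot shows that every pair in $\mathcal C$ satisfies
\[
2r_i+r_j\le\sigma_i^{11}+\sigma_i^{00}+\sigma_j^{10}=2C+O(1).
\]
Add this bound for $i=1$ in slot 1 to twice the bound for $i=2$ in slot 2. Schedulable sizes then satisfy
\[
2\tau_{1,1}+\tau_{2,1}+4\tau_{2,2}\le6C+O(1).
\]
Our sizes give $(6+z)C-O(1)$, and shortening lowers the left side by at most $9\kappa$. Thus $\kappa\ge zC/9-O(1)$.
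\end{IEEEproof}

\begin{remark}
In case 4 no transmitter is active outside its windows. User 1 overloads its own receiver in slot 1. In slot 2 it sends parity on common data that receiver 2 has already heard, so user 2 can run essentially at its interference-free rate.
\end{remark}

\section{Conclusions}
For large packets on the two-user GIC, meeting a set of completion times is equivalent to emptying a network of four fluid servers per user. The equivalence is exact under strong interference and holds to within one bit of server speed otherwise. It respects what each transmitter knows about the traffic. The buffers between the servers are absent from the capacity region, and they can be worth an unbounded number of bits. We have not characterized traffic in which some of a user's data are due while other data of the same user are still waiting. That case remains open.

\appendices
\section{Proof of Theorem \ref{main}, Part 1}\label{conv}
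Fix $\eta$, a sequence of reliable codes, and a scenario. Let $V_i=g_iX_i+Z_j$, so that $Y_j=X_j+V_i$. Define
\begin{equation}\label{vdef}
n_kv_{ik}=h(V_{ik}|V_i^{k-1})-h(Z_{jk}).
\end{equation}
Conditioning on $X_{ik}$ shows that $v_{ik}\ge0$, and the Gaussian entropy bound gives $v_{ik}\le\gamma(N_i)$. The label $\theta_{ik}$ determines the law of $X_i^k$, and hence determines $v_{ik}$. So (\ref{vdef}) is a policy.

By symmetry consider user 1. Fix $t\in\mathcal T_1$, $s\le t$ and a cut $(p,q)$. Write $Y=Y_1$ and
\[
W=(W_{1s},\dots,W_{1t}),\qquad F=(W_1^{s-1},V_2^{s-1}).
\]
Then $W$ is independent of $F$, and $Y^{s-1}$ is a function of $F$. Fano's inequality gives
\begin{equation}\label{fano}
m(1-\eta)\tau_1(s,t)\le I(W;Y_{[s,t]}|F)+o(m).
\end{equation}

Let $\tilde V=g_1X_1+\tilde Z$, where $\tilde Z$ is fresh i.i.d.\ $\mathcal N(0,1)$ noise, and put $U=\tilde V_{[s,p)}$. The process $\tilde V$ has the law of $V_1$. Given $W_1^{s-1}$, the variable $U$ is independent of $V_2^{s-1}$ and of $\tilde V^{s-1}$. Therefore
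\begin{align}
I(W;U|F)&=h(U|W_1^{s-1},\tilde V^{s-1})-h(\tilde Z_{[s,p)})\notag\\
&\le h(U|\tilde V^{s-1})-h(\tilde Z_{[s,p)})
=\sum_{k=s}^{p-1}n_kv_{1k}.\label{t1}
\end{align}

\emph{1) $g_1<1$.} By the chain rule,
\begin{align}
I(W;Y_{[s,t]}|F)&\le I(W;U|F)+I(W;Y_{[s,q)}|F,U)\notag\\
&\quad+I(W;Y_{[q,t]}|F,U,Y_{[s,q)}).\label{chain}
\end{align}
Put $\mu=g_1P_1/(1+N_1)$. Each symbol satisfies
\[
E[(X_1-\mu\tilde V)^2]\le(1-\mu g_1)^2P_1+\mu^2=\bar P_1.
\]
Let $\pi_k=\bar P_1$ for $k<p$ and $\pi_k=P_1$ for $k\ge p$. After a function of $U$ is subtracted, every symbol of $X_{1k}$, $s\le k\le t$, has variance at most $\pi_k$. The remainder is independent of $(X_2,Z_1)$.

Given $(F,U)$, the message $W$ is independent of $X_2^t$. Hence
\begin{align}
&I(W;Y_{[s,q)}|F,U)\le I(W;Y_{[s,q)}|F,U,X_2^t)\notag\\
&\quad\le h\big((X_1+Z_1)_{[s,q)}\big|U\big)-h(Z_{1,[s,q)})\notag\\
&\quad\le\sum_{k=s}^{q-1}n_k\gamma(\pi_k).\label{t2}
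\end{align}

Knowing $(W,F,Y_{[s,q)})$ is equivalent to knowing $(W_1^t,V_2^{q-1})$, and $V_2$ is independent of $(W_1^t,U)$. Hence
\begin{align}
&I(W;Y_{[q,t]}|F,U,Y_{[s,q)})\notag\\
&\quad\le h(Y_{[q,t]}|U)-h(V_{2,[q,t]}|V_2^{q-1})\notag\\
&\quad\le\sum_{k=q}^tn_k\big[\gamma(\pi_k+N_2)-v_{2k}\big].\label{t3}
\end{align}
Substituting (\ref{t1}), (\ref{t2}) and (\ref{t3}) into (\ref{chain}) gives
\begin{equation}\label{cutbound}
I(W;Y_{[s,t]}|F)\le\sum_{k=s}^tn_k\sigma_{1k}^{x_ky_k}.
\end{equation}

\emph{2) $g_1\ge1$.} Now $\sigma_{1k}^{10}-\sigma_{1k}^{11}=\gamma(N_2)-v_{2k}\ge0$. A cut with $q<p$ thus has value at least that of $(p,p)$, and we may assume $p\le q$. Let $S=X_1+Z_1$, which is a stochastically degraded version of $\tilde V$. Conditioning on $X_2^t$ as before,
\begin{align*}
I(W;Y_{[s,q)}|F)&\le I(W;S_{[s,q)}|W_1^{s-1})\\
&\le I(W;U|W_1^{s-1})+\sum_{k=p}^{q-1}n_k\gamma(P_1).
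\end{align*}
The first term equals $I(W;U|F)$ and is bounded by (\ref{t1}). The bound (\ref{t3}) holds with $U$ omitted, since $\pi_k=P_1$ for $k\ge q$. Adding the two bounds gives (\ref{cutbound}) again.

Combine (\ref{fano}) with (\ref{cutbound}) and divide by $m$. The set of policies is compact, and there are finitely many scenarios and cuts. Letting $m\to\infty$ and then $\eta\to0$ along subsequences yields one policy satisfying (\ref{clear}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{main}, Part 2}\label{ach}
Fix $\eta$ and a policy that $\rho$-clears the traffic. Whenever $t\in\mathcal T_i$ and $\tau_i(s,t)>0$,
\begin{equation}\label{strict}
(1-\eta)\tau_i(s,t)<G_i^\rho(s,t).
\end{equation}
Lower both powers slightly, recompute $N_i,\bar P_i,\bar N_i,\delta_i$, and cap each $c_{ik}$ at the new value of $\gamma(N_i)-\delta_i$. By continuity (\ref{strict}) still holds. We keep the same notation, so $P_i$ is now strictly below the power limit.

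Let $X_i\sim\mathcal N(0,P_i)$ be independent. Put $U_i=X_i$ if $g_i\ge1$. Otherwise put $U_i=g_iX_i+\tilde Z_i$, with independent standard Gaussian $\tilde Z_i$. In both cases $\mathrm{Var}(X_i|U_i)=\bar P_i$.

Associate the conditioning variables $K=(U_1,U_2)$, $U_2$, $U_1$, $\emptyset$ with the states $xy=11,01,10,00$, respectively. We also use a fifth choice, $K=X_1$. Let $I_K=I(X_1,U_2;Y_1|K)$. Evaluating the Gaussian variances gives
\begin{align}
\rho_{1k}^{xy}&=I_K+xc_{1k}-(1-y)c_{2k},\label{rhoI}\\
I_{X_1}&=\gamma(N_2)-\delta_2\ge c_{2k}.\label{track}
\end{align}

\emph{Code.} For each user $i$, slot $k$ and value of $\theta_{ik}$, make the following choices with fresh randomness.
\begin{enumerate}
\item Give each message history $w_i^k$ an independent uniform hash value $B_{ik}(w_i^k)$ in a set of size $\lceil2^{m\ell_kc_{ik}}\rceil$. The \emph{path} of $w_i^k$ is $(B_{i1}(w_i^1),\dots,B_{ik}(w_i^k))$.
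\item For each possible path $b_i^k$, draw an i.i.d.\ block $U_{ik}(b_i^k)$ of length $n_k$ from the law of $U_i$.
\item For each $w_i^k$, draw $X_{ik}(w_i^k)$ symbol by symbol from $p(x_i|u_i)$, given the block attached to its path.
\end{enumerate}
Transmitter $i$ sends $X_{ik}(W_i^k)$. The index sets and the earlier hash functions are determined by $\theta_{ik}$, so this encoder uses only permitted information.

\emph{Decoder.} Fix a scenario and $t\in\mathcal T_1$; receiver 2 is symmetric. A candidate is a pair $(w_1^t,b_2^t)$. It specifies blocks $(u_1,x_1,u_2)$ in each slot. It \emph{passes} if, for every $k\le t$ and all five choices of $K$,
\begin{equation}\label{test}
\log_2\frac{p(Y_{1k}|x_1,u_2)}{p(Y_{1k}|K)}\ge n_k(I_K-\epsilon).
\end{equation}
Here the densities are products of the single-letter densities, and $K$ is evaluated on the candidate's blocks. The receiver outputs the message part of any passing candidate. By the law of large numbers, the true pair passes with probability tending to one.

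\emph{Errors.} Classify the candidates having a wrong message by three indices:
\begin{itemize}
\item $s$, the first slot whose message is wrong, so that $\tau_{1s}>0$;
\item $p\ge s$, the first slot in which the candidate's own path is wrong;
\item $q\ge1$, the first slot in which $b_2^t$ is wrong.
\end{itemize}
We set $p$ or $q$ to $t+1$ if there is no such slot.

For $k\ge s$ the wrong and true message histories differ, so their hash values are independent. The expected number of candidates in class $(s,p,q)$ is therefore at most $2^{mA+O(1)}$, where
\[
A=(1-\eta)\tau_1(s,t)-\sum_{k=s}^{p-1}\ell_kc_{1k}+\sum_{k=q}^t\ell_kc_{2k}.
\]

Condition on the messages and the hash functions. The slots are then independent. In a slot $k\ge s$, take the $K$ associated with the state $x_ky_k$. In a slot with $q\le k<s$, take $K=X_1$. In each case the candidate's blocks in $K$ are the true ones. Given these and $Y_{1k}$, the candidate's $(x_1,u_2)$ has the nominal conditional law of $(X_1,U_2)$ given $K$. The density ratio in (\ref{test}) thus has mean one. By Markov's inequality, the candidate passes that slot with probability at most $2^{-n_k(I_K-\epsilon)}$.

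By (\ref{rhoI}), the probability that some candidate in the class passes is at most $2^{mA'+O(1)}$, where
\begin{align*}
A'&=(1-\eta)\tau_1(s,t)-\sum_{k=s}^t\ell_k\rho_{1k}^{x_ky_k}\\
&\quad-\sum_{q\le k<s}\ell_k(I_{X_1}-c_{2k})+\epsilon\sum_{k=1}^L\ell_k.
\end{align*}
The first sum is the value of the cut $(p,\max\{q,s\})$, so it is at least $G_1^\rho(s,t)$. The second sum is non-negative by (\ref{track}). By (\ref{strict}), $A'<0$ for small $\epsilon$. There are finitely many classes, completion times and scenarios, so the expected sum of all error probabilities tends to zero.

\emph{Power.} Let each encoder subtract from each symbol its average over the messages. Both receivers know these averages and add back their effect, so the error probabilities are unchanged. The power of a symbol in slot $k$ is then the empirical variance of its values $x(w)$ over the histories $w=w_i^k$. It is zero if no data have arrived. Otherwise there are exponentially many histories, and we distinguish two cases.

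Suppose some slot $l\le k$ has $c_{il}>0$ and $\tau_i(1,l)>0$. Two independent uniform histories then share a path with exponentially small probability. Given the hash functions, each $x(w)$ is $\mathcal N(0,P_i)$, and symbols on different paths are independent. So the average of $x(w)^2$ has mean $P_i$ and exponentially small variance.

If there is no such slot, all histories share one path. Then $x(w)$ is a common term plus i.i.d.\ variables $\xi(w)\sim\mathcal N(0,\bar P_i)$. The empirical variance is at most the average of $\xi(w)^2$, which has mean $\bar P_i\le P_i$ and exponentially small variance.

Chebyshev's inequality and a union bound over the $O(m)$ symbols show that all power constraints hold with probability tending to one. Hence there are deterministic codes that meet them and have vanishing error probabilities. \hfill$\blacksquare$

\section{Proof of Theorem \ref{det}}\label{detproof}
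For the converse, put $n_kv_{ik}=H(V_{ik}|V_i^{k-1})$, and let $Q$ be a uniform position in slot $k$. Then $v_{ik}\le H(V_i|Q)$. Use (\ref{fano}) and (\ref{chain}) with $U=V_{1,[s,p)}$. The three terms on the right of (\ref{chain}) are at most
\begin{align*}
&H(V_{1,[s,p)}|V_1^{s-1}),\qquad H(Y_{[s,q)}|U,V_2^t),\\
&H(Y_{[q,t]}|U)-H(V_{2,[q,t]}|V_2^{q-1}),
\end{align*}
respectively. The reasons are those given for (\ref{t1}), (\ref{t2}) and (\ref{t3}), with injectivity of $\phi_1(x,\cdot)$ used in the last. Bound each output entropy by a sum over symbols, keeping only the conditioning variables at the same position. This gives (\ref{cutbound}) with the stated speeds. Ten entropies per slot are involved, so Carath\'eodory's theorem bounds the alphabet of $Q$, and we may pass to the limit by compactness.

For achievability, use the code and decoder of Appendix \ref{ach} with $U_i=V_i$, $c_{ik}=v_{ik}$ and the law chosen for each slot. Condition everything on an i.i.d.\ time-sharing sequence that is part of the code. Then $I_K=H(Y_1|K,Q)$, and injectivity gives $I_{X_1}=H(V_2|Q)$. So (\ref{rhoI}) and (\ref{track}) hold with $\rho=\sigma$, and the error analysis is unchanged. \hfill$\blacksquare$

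\end{document}
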